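\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Dimension-Free Byzantine-Robust Aggregation Via Logarithmically Many Clipping Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Centered clipping, Huber and truncated-quadratic (TQ) aggregators are cheap because each iteration needs only one weighted sum of the $n$ inputs and $n$ distances. Their guarantees, however, scale with the trace of the honest covariance, while the best attainable error scales with its largest eigenvalue. In this paper, we determine how many such iterations are needed to close this gap. For a fixed Byzantine fraction, we first show that deterministic rules need $\Omega(n)$ iterations and randomized rules need $\Omega(\log n)$. Next, we propose a rule that clips a contribution once and truncates it afterwards, and prove that $O(\log n)$ iterations suffice. It has breakdown point $0.5$ and needs no knowledge of the variance. More generally, the optimal robustness coefficient after $k$ iterations is $n^{\Theta(1/k)}$. Consequently, dimension-free robust mean estimation in dimension $d\ge\log n$ takes $O(nd\log n)$ arithmetic operations, the order of one run of the power method, whereas earlier algorithms nest that method inside a filtering loop. The proof shows, through a Besov-space estimate, that a single random vector can both select the outliers and test the remaining inputs. Finally, we apply the rule to nonconvex federated learning with heterogeneous data.
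\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model by repeatedly aggregating vectors $x_1,\dots,x_n\in\R^d$ sent by clients. Up to $f$ of the clients may be Byzantine and send anything, so the average must be replaced by a robust rule. That rule runs in every communication round, and its cost therefore matters.

Iterative rules such as centered clipping (CC)~\cite{cc}, Huber aggregation~\cite{huber} and robust federated aggregation (RFA)~\cite{rfa} spend $O(nd)$ operations per iteration. Recently, Wang \emph{et al.}~\cite{tq} analyzed the bias that clipping leaves and proposed the truncated-quadratic (TQ) rule, which discards distant inputs. With oracle thresholds, they bound the squared error of both CC and TQ by $O(\delta/(1-2\delta)^2)$ times the \emph{trace} of the honest covariance, where $\delta=f/n$. Their experiments use ten iterations.

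Although this bound has the optimal order in $\delta$ away from the breakdown point, the trace can be about $n$ times the largest eigenvalue. Spectral filters~\cite{dkk,dhl,caf} replace the trace by that eigenvalue, which is known as dimension-free error, but they solve many eigenvector-type problems to do so. This leaves a basic question: \emph{what is the smallest error that $k$ iterations of the CC or TQ type can achieve?} We answer it up to constants in the exponent. The contributions are:
\begin{itemize}
\item[(i)] We prove that a deterministic rule of this type needs $\Omega(f)$ iterations for optimal dimension-free error, whatever its loss function. For fixed $\delta$, a randomized rule with $k$ iterations loses a factor $\Omega((n/\log n)^{1/(2k+1)})$.
\item[(ii)] We propose the clip-then-truncate (CT) rule. With $O(m)$ iterations, its squared error is $O(n^{1/m}\delta/(1-2\delta)^2)$ times the \emph{largest eigenvalue}, except with probability $2^{-m}$. It requires only an upper bound $f<n/2$. This is our main result, Theorem~\ref{t:main}.
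\item[(iii)] We conclude that $\Theta(\log n)$ iterations are necessary and sufficient for fixed $\delta$. To our knowledge, CT is the first dimension-free robust mean estimator that uses $O(\log n)$ matrix--vector products.
\item[(iv)] We obtain an FL algorithm with the order-optimal dimension-free error floor and logarithmically many aggregation iterations per round.
\end{itemize}

Section~\ref{s:rel} discusses earlier work, and Section~\ref{s:lim} gives the lower bounds. Sections~\ref{s:ct} and~\ref{s:fl} present the aggregator and the learning algorithm. Section~\ref{s:con} concludes, and all proofs are in the appendices. Table~\ref{tab:not} collects the notation. We assume $1\le f<n/2$, and logarithms are natural unless marked.

\begin{table}[h]
\caption{Notation.}\label{tab:not}\centering
\begin{tabular}{cl}
\toprule
$\delta=f/n$, \ $\eta=1-2\delta$ & Bound on the Byzantine fraction, and margin to breakdown\\
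$\G$, \ $\bar x$ & Set of good clients, with $|\G|\ge n-f$, and the mean of their inputs\\
$\lambda$ & Largest eigenvalue of $\frac1{|\G|}\sum_{i\in\G}(x_i-\bar x)(x_i-\bar x)^\top$\\
$\|\cdot\|$, \ $\|\cdot\|_F$ & Euclidean or operator norm, and Frobenius norm\\
$\|X\|_{L^2}$ & $(\E\|X\|^2)^{1/2}$ for a random vector $X$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\caption{Aggregation rules for fixed $\delta\in(0,0.5)$ and $d\ge n$. The coefficient $\kappa$ and a pass are as in Definitions~\ref{d:rob} and~\ref{d:pass}. Filters are charged one pass per covariance--vector product.}\label{tab:cmp}\centering
\begin{tabular}{lcc}
\toprule
Rule & Passes & Coefficient $\kappa$\\\midrule
CC, Huber and TQ with oracle thresholds~\cite{tq} & Depends on initialization & $O(n)$\\
Covariance-bound agnostic filter (CAF)~\cite{caf} & $O(f\log d)$ & $O(1)$\\
Nearly-linear-time filters~\cite{dhl,dkpp} & $\mathrm{polylog}(nd)$ & $O(1)$\\
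CT (Theorem~\ref{t:main}) & $O(m)$ & $O(n^{1/m})$\\
CT with $m=\lceil\log_2n\rceil$ & $O(\log n)$ & $O(1)$\\\midrule
Any deterministic rule (Theorem~\ref{t:det}) & $k$ & $\Omega(n/k)$\\
Any randomized rule (Theorem~\ref{t:ran}) & $k$ & $\Omega((n/\log n)^{1/(2k+1)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{s:rel}
Many Byzantine-robust rules use only distances. They include Krum~\cite{krum}, nearest neighbor mixing (NNM)~\cite{nnm} and the loss-based rules in~\cite{cc,huber,rfa,tq}. A Huber threshold that needs no variance oracle is given in~\cite{gau}. The guarantees for these rules involve the total honest variance. The resulting leeway for attackers in high dimension was pointed out in~\cite{hid}, and dimension-dependent lower bounds are known for the geometric median~\cite{lrv} and for a broad class of regularized estimators~\cite{tian}.

Efficient estimators without polynomial dependence of the error on the dimension originate in~\cite{dkk,lrv}. Nearly linear time was reached in~\cite{cdg,dhl}, and nearly linear memory in~\cite{dkpp}. These faster methods alternate between reweighting the data and applying a matrix power or exponential to fresh random vectors. Their pass count is thus a product of logarithmic factors. Descent methods on the weights are studied in~\cite{cdgs,ort}. In FL, the spectral criterion appears in~\cite{smea}, and CAF meets it in time $O(fnd\log d)$~\cite{caf}. The cost of such defenses is itself exploited by the attack in~\cite{hidra}. Table~\ref{tab:cmp} compares the guarantees.

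Several of our tools are borrowed. Theorem~\ref{t:det} uses vertex rounding as in~\cite{bf}. Theorem~\ref{t:ran} follows the information-growth method that Simchowitz, El Alaoui and Recht developed for eigenvector computation~\cite{ser}. Lemma~\ref{l:smooth}(a) is a vector version of the fact that taking absolute values is bounded on $L^2$-based Besov spaces of smoothness below $3/2$~\cite{bm,osw}, and Lemma~\ref{l:smooth}(b) is a Marchaud-type inequality. Using smoothness to limit the expansion of an iterated map is in the spirit of Yomdin~\cite{yom}. We prove the versions that we need.

\section{Limitations of Distance-Based Rules}\label{s:lim}
We first fix the measures of error and cost.

\begin{definition}[Spectral $(f,\kappa)$-robustness, after~\cite{smea}]\label{d:rob}
A rule $R$ is spectrally $(f,\kappa)$-robust with failure probability $\epsilon$ if, for all fixed inputs and every fixed $\G$ with $|\G|\ge n-f$,
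\[
\|R(x_1,\dots,x_n)-\bar x\|^2\le\kappa\lambda
\]
holds with probability at least $1-\epsilon$ over the random choices of $R$.
\end{definition}
Replacing $\lambda$ by the trace gives the weaker criterion of~\cite{nnm,tq}. Already in dimension one, $\kappa\ge\delta/\eta$ is necessary~\cite{nnm}.

\begin{definition}[$k$-pass rule]\label{d:pass}
In pass $t=1,\dots,k$, the rule chooses $c_t\in\R^n$, forms $v_t=\sum_ic_{t,i}x_i$ and observes $\|x_i-v_t\|$ for all $i$. It then outputs $\sum_ic_{k+1,i}x_i$. Each $c_t$ is an arbitrary measurable function of the earlier observations and of private randomness.
\end{definition}

\textbf{Example 1.} CC and TQ iterate $v_{t+1}=v_t+\frac1n\sum_iw_t(\|x_i-v_t\|)(x_i-v_t)$, with $w_t(r)=\min(1,\tau_t/r)$ and $w_t(r)=1\{r\le\tau_t\}$, respectively. If they start from the origin or the mean and compute $\tau_t$ from distances, each iteration is one pass. The same holds for RFA, while Krum and NNM use $n$ passes. Coordinate-wise statistics, such as the median absolute deviation in~\cite{tq}, are outside Definition~\ref{d:pass}.

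\textbf{Example 2.} Let the $n-f$ good inputs be orthonormal, and let all Byzantine clients send one further orthogonal unit vector. Distances to the origin cannot tell the two groups apart. Equal weights give squared error at least $\delta^2$, although $\lambda=1/(n-f)$.

The next theorem shows that a deterministic rule can be kept almost as blind for many passes.

\begin{theorem}\label{t:det}
Let $d\ge n$. Every deterministic $k$-pass rule that is spectrally $(f,\kappa)$-robust has
$\kappa\ge\frac\delta8\big\lfloor\frac f{2k+4}\big\rfloor$.
\end{theorem}
Proof: See Appendix~\ref{a:det}.

Hence $\kappa=O(\delta)$ requires $\Omega(f)$ deterministic passes. Randomized rules face a much smaller barrier.

\begin{theorem}\label{t:ran}
For each $\delta_0>0$ there is $c>0$ such that the following holds for $\delta\ge\delta_0$, all sufficiently large $n$, and $d\ge n$. If a $k$-pass rule is spectrally $(f,\kappa)$-robust with failure probability $1/2$ and $\kappa\ge1$, then
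$\kappa\ge c\,(n/\log n)^{1/(2k+1)}$.
\end{theorem}
Proof: See Appendix~\ref{a:ran}.

\section{Robust Aggregation via CT}\label{s:ct}
We now match Theorem~\ref{t:ran}. To remove the unknown mean, CT works with $N$ differences $y_e=x_i-x_j$, indexed by \emph{edges} $e=(i,j)$. For a set $E$ of edges, write
\[
A(E)=\frac1N\sum_{e\in E}y_ey_e^\top .
\]
Algorithm~\ref{alg:stage} is a power iteration for $A(E)$ in which each edge has its own shrinking clipping radius. While its projection stays inside the radius, the edge contributes in full. The first time it does not, the contribution is clipped, as in CC, and the radius becomes zero. From then on the edge is ignored, as in TQ.

\begin{algorithm}[h]
\caption{$\mathrm{Stage}(E,W,\beta,\ell)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Set $\gamma=\beta^{15}$. For $e\in E$, set $r_{e,0}=1$ and $\psi_{e,0}=\frac{\sqrt\delta}2g_e$, with independent $g_e\sim\mathcal N(0,1)$
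\FOR{$t=1,\dots,\ell$}
\STATE $u_t=\frac1{\gamma WN}\sum_{e\in E}\psi_{e,t-1}y_e$, and $a_{e,t}=\ip{y_e}{u_t}$ for $e\in E$
\STATE $\psi_{e,t}=\max\{-r_{e,t-1},\min\{a_{e,t},r_{e,t-1}\}\}$
\STATE $r_{e,t}=r_{e,t-1}-\psi_{e,t}^2/r_{e,t-1}$, with $0/0=0$
\ENDFOR
\ENSURE $E_\ell$, where $E_t=\{e\in E:r_{e,t}>0\}$
\end{algorithmic}
\end{algorithm}

Each iteration is one pass. Indeed, $u_t$ is a linear combination of the inputs, and the $a_{e,t}$ follow from the distances to $u_t$ and to the origin.

\begin{theorem}\label{t:stage}
Suppose $A(E)\preceq WI$, $0<\beta\le1/300$ and $\ell\ge1$.
\begin{itemize}
\item[(a)] $A(E_\ell)\preceq\beta WI$, except with probability $100N\beta^\ell/\delta$.
\item[(b)] Let $E'\subseteq E$ satisfy $|E\setminus E'|\le2\delta N$ and $A(E')\preceq\alpha\gamma^2WI$ with $\alpha\le1/2$. If $\|\psi_0\|^2\le\delta N$, then $|E'\setminus E_\ell|\le24\alpha\delta N$.
\end{itemize}
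\end{theorem}
Proof: See Appendix~\ref{a:stage}.

Part (a) is the difficult one. The usual analysis of the power method needs the starting vector to be independent of the matrix. Here the surviving edges depend on $g$, so the removals might keep cancelling the growth in a bad direction. Restarting with a fresh vector avoids this dependence, but multiplies the cost.

We instead bound the derivative of the map $g\mapsto\psi_\ell$ from both sides. The first lemma shows that a surviving large eigenvalue forces a large derivative. It tolerates feedback from each removal, provided that the feedback is controlled by the covariance removed.

\begin{lemma}\label{l:grow}
Let $I\succeq A_0\succeq\dots\succeq A_\ell\succeq0$, $\|A_\ell\|\ge\beta>0$ and $D_t=A_{t-1}-A_t$. For $1\le s<t\le\ell$, let $F_{ts}$ be symmetric with $\|F_{ts}p\|\le\theta^{t-s}\|D_t^{1/2}p\|$ for all $p$, where $\theta=\beta^3/200$. Then there are a unit vector $p_{\ell+1}$ and a vector $p_1$ with $p_1^\top A_0p_1\ge\beta(\beta/2)^{2\ell}$ such that every solution of
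\begin{equation}\label{e:lin}
\xi_{t+1}=A_t\xi_t+\sum_{s<t}F_{ts}\xi_s,\qquad t=1,\dots,\ell,
\end{equation}
satisfies $\ip{p_{\ell+1}}{\xi_{\ell+1}}=\ip{p_1}{\xi_1}$.
\end{lemma}
Proof: See Appendix~\ref{a:grow}.

A bounded map can have a large derivative on a large set only by oscillating quickly. The second lemma shows that our iteration cannot oscillate quickly enough. Let $g,g'$ be independent standard Gaussian vectors and $g(h)=g\cos h+g'\sin h$. For a Lipschitz vector-valued map $\Phi$ with Jacobian $\nabla\Phi$, define the Besov seminorm
\[
[\Phi]=\sup_{h>0}h^{-5/4}\big\|\Phi(g(h))-2\Phi(g(0))+\Phi(g(-h))\big\|_{L^2}.
\]

\begin{lemma}\label{l:smooth}
(a) Let $\Phi=(\Phi_e)_e$ have blocks $\Phi_e\in\R^2$, and let $\phi:\R^2\to\R$ be convex and $\Lambda$-Lipschitz. Then $[(\phi(\Phi_e))_e]\le60\Lambda[\Phi]$.

(b) If $\|\Phi\|\le B$ everywhere and $[\Phi]\le B\Xi$ with $\Xi>0$, then $\E\|\nabla\Phi(g)\|_F^2\le25B^2\Xi^{8/5}$.
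\end{lemma}
Proof: See Appendix~\ref{a:smooth}.

The constants do not depend on the number of blocks. By Lemma~\ref{l:smooth}, the derivative grows in root mean square at rate $O(\gamma^{-4/5})$ per iteration. By Lemma~\ref{l:grow}, it grows at rate $\beta/(2\gamma)$ whenever the stage fails. The second rate is much larger, so failure is rare.

Algorithm~\ref{alg:ct} combines stages into an aggregator. Its inner loop reduces the spectral norm for a guess $\hat\lambda$ of $\lambda$, and its outer loop searches for $\lambda$. Coarse stages and coarse guesses need fewer passes, so both costs are geometric series. The symbol $C_0$ denotes a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{Aggregation rule $\mathrm{CT}_m$}\label{alg:ct}
\begin{algorithmic}[1]
\REQUIRE $x_1,\dots,x_n$, the bound $f$, and an integer $m\ge1$
\STATE $M=C_0(m+\log n)$, \ $q=\lceil8M/\eta^2\rceil$, \ $N=nq$, \ $\Theta_*=\max\{300^{60},n^{1/(3m)}\}$
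\STATE Draw independent uniform shifts $s_1,\dots,s_q$ modulo $n$. Client $i$ owns the $q$ edges $(i,i+s_j)$, counted with multiplicity
\STATE Draw $m+1$ independent uniform clients. Among their inputs, let $x_*$ minimize the radius $\rho$ of a ball around it containing $n-f$ inputs. Let $\K$ index these $n-f$ inputs
\STATE $\lambda_-=\rho^2/(2n)$, \ $H=2n$
\WHILE{$\rho>0$ and $H>\Theta_*^3$}
\STATE $\hat\lambda=H^{1/3}\lambda_-$, \ $\Theta=32n$, \ $E=\{$edges with both inputs within $2(2n\hat\lambda)^{1/2}$ of $x_*\}$
\WHILE{$\Theta>H^{1/3}$}
\STATE $\beta=\Theta^{-1/60}$, \ $E\leftarrow\mathrm{Stage}(E,\Theta\hat\lambda/\eta,\beta,\lceil M/\log(1/\beta)\rceil)$, \ $\Theta\leftarrow\beta\Theta$
\ENDWHILE
\STATE $\K'=\{i:i\text{ owns at least }q/2\text{ edges of }E\}$
\STATE If $|\K'|\ge n-3f/2$, set $\K\leftarrow\K'$. Otherwise set $\lambda_-\leftarrow\hat\lambda$
\STATE $H\leftarrow H^{2/3}$
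\ENDWHILE
\ENSURE $\frac1{|\K|}\sum_{i\in\K}x_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
For all $d$, $1\le f<n/2$ and $m\ge1$, the rule $\mathrm{CT}_m$ makes $O(m)$ passes and is spectrally $(f,\kappa)$-robust with failure probability $2^{-m}$ and
\[
\kappa=O\Big(\frac{\delta}{(1-2\delta)^2}\,n^{1/m}\Big).
\]
It uses $O(mn(d+(m+\log n)/\eta^2))$ arithmetic operations. All implied constants are absolute.
\end{theorem}
Proof: See Appendix~\ref{a:main}.

Combining Theorems~\ref{t:det}, \ref{t:ran} and~\ref{t:main} answers the question in the introduction.

\begin{corollary}
Fix $\delta\in(0,0.5)$, let $d\ge n$ be large, and allow failure probability $1/4$. There are $c,C>0$ such that, for all $k\ge C$, the best coefficient of a $k$-pass rule lies between $c\,n^{c/k}$ and $Cn^{C/k}$. A coefficient $O(1)$ needs $\Theta(\log n)$ randomized passes and is attained in $O(nd\log n)$ operations. Deterministic rules need $\Omega(n)$ passes.
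\end{corollary}

\section{Robust FL via CT}\label{s:fl}
\subsection{Proposed Algorithm}
Client $i$ has a loss $\F_i$, and the server seeks a stationary point of $\F_\G=\frac1{|\G|}\sum_{i\in\G}\F_i$. In round $t=1,\dots,T$, each good client sends a minibatch gradient $x_i^t$ at $w^{t-1}$, and the server sets
\[
w^t=w^{t-1}-\tfrac1L\,\mathrm{CT}_m(x_1^t,\dots,x_n^t).
\]
The server draws its random numbers after receiving the messages. The Byzantine clients may know everything else.

\subsection{Theoretical Analysis}
\begin{assumption}\label{as:1}
$\F_\G$ has an $L$-Lipschitz gradient, and $\F_\G(w^0)-\inf\F_\G\le\Delta$.
\end{assumption}
\begin{assumption}[\cite{smea,caf}]
For all $w$ and unit $u$, $\frac1{|\G|}\sum_{i\in\G}\ip u{\nabla\F_i(w)-\nabla\F_\G(w)}^2\le G^2$.
\end{assumption}
\begin{assumption}\label{as:3}
Given the past, the good minibatch gradients are independent and unbiased, with variance at most $\sigma^2/b$, where $b$ is the batch size.
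\end{assumption}

The standard descent argument turns Theorem~\ref{t:main} into the following bound.

\begin{theorem}\label{t:fl}
Under Assumptions~\ref{as:1}--\ref{as:3}, take $\epsilon\in(0,1)$ and $m=\lceil\log_2(nT/\epsilon)\rceil$. There is an event $\Omega$ of probability at least $1-\epsilon$ such that, with $\kappa=O(\delta/\eta^2)$,
\[
\E\Big[\frac{1_\Omega}T\sum_{t=1}^T\|\nabla\F_\G(w^{t-1})\|^2\Big]\le\frac{2L\Delta}T+\Big(4\kappa+\frac2{|\G|}\Big)\frac{\sigma^2}b+4\kappa G^2 .
\]
\end{theorem}
Proof: See Appendix~\ref{a:fl}.

For $\delta$ bounded away from $0.5$, the floor $O(\delta G^2)$ matches the one-dimensional lower bound in~\cite{buck}. Here $G^2$ bounds the heterogeneity in a single direction. It can be about $\min(n,d)$ times smaller than the quantity in~\cite{tq}.

\section{Conclusion}\label{s:con}
We have shown that $k$ iterations of the kind used by CC and TQ can achieve the coefficient $n^{\Theta(1/k)}$ and no better. Randomization is essential, and with it dimension-free robust aggregation has the same order of cost as one run of the power method. These results concern growth rates in exact arithmetic. The constants in our upper bound are far too large to be informative at practical values of $n$, and we report no experiments. Reducing them, and finding the exact constant in the exponent, remain open.

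\appendices
\section{Proof of Theorem~\ref{t:det}}\label{a:det}
Let $\Gamma$ be the Gram matrix of the inputs. The observations in pass $t$ are determined by the diagonal of $\Gamma$ and by $\Gamma c_t$. Since $d\ge n$, every $\Gamma\succeq0$ can occur.

Both lower bounds use $\Gamma=\Gamma_0+\nu ss^\top$, where $\Gamma_0\succeq0$ and $s_i=-p$ for all $i\in\G$. Let $h$ be the uniform probability vector on $\G$. Centering on $\G$ removes $s$, so for an output with coefficients $c$,
\begin{equation}\label{e:gram}
\lambda\le\frac{2\|\Gamma_0\|}n,\qquad\|R-\bar x\|^2=(c-h)^\top\Gamma_0(c-h)+\nu(\ip cs+p)^2 .
\end{equation}

Run the rule on orthonormal inputs, and let $V$ be the span of $c_1,\dots,c_{k+1}$ and the all-ones vector. Put $p=\delta/2$ and $J=\lfloor f/(2k+4)\rfloor$, and assume $J\ge1$. Split the clients into groups $I_1,\dots,I_J$ of size at most $2n/J$.

For each $j$, choose a vertex $b^j$ of the nonempty polytope $\{b\in[0,1]^{I_j}:b-p1_{I_j}\perp V\}$, extending vectors by zero. It has at most $k+2$ fractional entries, and its entries sum to $p|I_j|$. Thus the $b^j$ have at most $pn+J(k+2)\le f$ nonzero entries in total. Let $\G$ consist of $n-f$ clients outside their supports.

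The vectors $s^j=b^j-p1_{I_j}$ have disjoint supports, and $\|s^j\|^2\le p|I_j|\le f/J$. Take
\[
s=\sum_js^j,\qquad\nu=J/f,\qquad\Gamma_0=I-\nu\sum_js^j(s^j)^\top .
\]
Then $0\preceq\Gamma_0\preceq I$, the diagonal of $\Gamma$ is all ones, and $\Gamma c=c$ on $V$. The rule therefore behaves as it did on orthonormal inputs, and its output coefficients are orthogonal to $s$. By \eqref{e:gram}, $\kappa\ge\nu p^2n/2=J\delta/8$. \qed

\section{Proof of Theorem~\ref{t:ran}}\label{a:ran}
\emph{The instance.} Put $p=\delta_0/2$ and $\mu=64\kappa/p^2$. We may assume $\mu\le n$, since otherwise the claim holds. Let $s_i=b_i-p$ with independent $b_i\sim\mathrm{Bernoulli}(p)$. Let $Z$ be symmetric, with zero diagonal and independent standard Gaussian entries above it. Writing $\mathrm{off}$ for the operation that zeroes the diagonal, set
\[
\Gamma=5I+Z/\sqrt n+(\mu/n)\,\mathrm{off}(ss^\top).
\]
Give the rule the answers $\Gamma c_t$, and let it continue arbitrarily if they are not realizable.

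With probability tending to one, $\|Z\|\le3\sqrt n$ and $\sum_ib_i\le f$. Then \eqref{e:gram} applies with $\nu=\mu/n$, $I\preceq\Gamma_0\preceq8I$, and $\G$ a set of $n-f$ clients with $b_i=0$. A successful output has squared error at most $16\kappa/n$. This forces $|\ip cs|\ge p/2$ and $\|c\|\le\sqrt{16\kappa/n}+\sqrt{2/n}\le6\sqrt{\kappa/n}$. Hence, for large $n$ and some fixing of the rule's randomness,
\begin{equation}\label{e:corr}
\E\|P_cs\|^2\ge\frac14\cdot\frac{p^2n}{144\kappa},
\end{equation}
where $P$ denotes orthogonal projection onto the span of its subscript.

\emph{Information limits correlation.} Let $\mathcal I_t$ be the mutual information between $s$ and the first $t$ answers. For a fixed subspace $V$, Hoeffding's lemma gives
\[
\E e^{\|P_Vs\|^2}=\E e^{\sqrt2\ip{P_Vg}s}\le\E e^{\|P_Vg\|^2/4}=2^{\dim V/2}.
\]
For a set $S$ of $\min(2t,n)$ coordinates, let $V_S$ be spanned by $c_1,\dots,c_t$ and the coordinate vectors in $S$. Put $X_t=\max_S\|P_{V_S}s\|^2$. These subspaces are determined by the first $t-1$ answers. The Donsker--Varadhan inequality therefore yields
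\begin{equation}\label{e:dv}
\E X_t\le\mathcal I_{t-1}+\log(n^{2t}2^{3t/2})\le\mathcal I_{t-1}+4t\log n,\qquad\E\|P_cs\|^2\le\mathcal I_k+1 .
\end{equation}

\emph{Correlation limits information.} Identify a symmetric zero-diagonal matrix with the vector of its entries above the diagonal. The first $t$ answers reveal the projection of $Z+(\mu/\sqrt n)\,\mathrm{off}(ss^\top)$ onto
\[
\mathcal L_t=\Big\{\mathrm{off}(B):B=\sum_{j\le t}(c_jw_j^\top+w_jc_j^\top),\ w_j\in\R^n\Big\}.
\]
Given $s$ and the earlier answers, the newly revealed component is Gaussian with identity covariance. Comparing with the case $\mu=0$ by the chain rule for relative entropy gives
\[
\mathcal I_t\le\frac{\mu^2}{2n}\E\|P_{\mathcal L_t}\mathrm{off}(ss^\top)\|^2 .
\]

Take $O=\mathrm{off}(B)\in\mathcal L_t$. Let $S$ index the $\min(2t,n)$ diagonal entries of $B$ largest in absolute value, and let $D$ be the diagonal part of $B$ outside $S$. As $B$ has rank at most $2t$, the Eckart--Young theorem applied to $\mathrm{diag}(B)$ gives $\|D\|_F\le\|O\|_F$. The quadratic form of $O+D$ vanishes on $V_S^\perp$, and $|s_i|\le1$. Therefore
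\[
|s^\top Os|\le2\|P_{V_S}s\|\,\|s\|\,\|O+D\|_F+\sqrt n\|D\|_F\le\sqrt n\,(3\sqrt{X_t}+1)\|O\|_F .
\]
Thus $\|P_{\mathcal L_t}\mathrm{off}(ss^\top)\|^2\le\frac n2(3\sqrt{X_t}+1)^2\le n(9X_t+1)$.

With \eqref{e:dv}, this gives $\mathcal I_t\le5\mu^2(\mathcal I_{t-1}+4t\log n)$. By induction, $\mathcal I_k+4(k+1)\log n\le4(7\mu^2)^k\log n$. Comparing \eqref{e:corr} with \eqref{e:dv} now gives $(2304\kappa/p^2)^{2k+1}\ge n/\log n$. \qed

\section{Proof of Lemma~\ref{l:grow}}\label{a:grow}
Let $p_{\ell+1}$ be a top unit eigenvector of $A_\ell$, and define backwards
\[
p_s=A_sp_{s+1}+\sum_{t=s+1}^\ell F_{ts}p_{t+1},\qquad s=\ell,\dots,1 .
\]
Pairing \eqref{e:lin} with $p_{t+1}$ and summing over $t$ gives $\ip{p_{\ell+1}}{\xi_{\ell+1}}=\ip{p_1}{\xi_1}$.

Write $\hat p_t=p_t/\|p_t\|$ and $R_t=\hat p_{t+1}^\top A_t\hat p_{t+1}$. We prove by downward induction on $s$ that
\begin{equation}\label{e:ind}
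R_t\ge\beta\quad(s\le t\le\ell),\qquad\|p_t\|\ge\tfrac\beta2\|p_{t+1}\|\quad(s<t\le\ell).
\end{equation}
The case $s=\ell$ is immediate, and the case $s=0$ proves the lemma. Assume \eqref{e:ind} for some $s\ge1$. For $s\le t\le\ell$, decompose
\[
\tilde p_t:=\frac{p_t}{\|p_{t+1}\|}=R_t\hat p_{t+1}+z_t+e_t,\qquad z_t=(A_t-R_tI)\hat p_{t+1},\qquad e_t=\frac{\sum_{j>t}F_{jt}p_{j+1}}{\|p_{t+1}\|}.
\]
Put $b_t=\|D_t^{1/2}\hat p_{t+1}\|\le1$ and $\nu=2\theta/\beta=\beta^2/100$. By \eqref{e:ind},
\begin{equation}\label{e:err}
\|e_t\|\le\sum_{j>t}\nu^{j-t}b_j\le2\nu\le\beta/2 .
\end{equation}
Hence $R_t/2\le\|\tilde p_t\|\le2$, which gives the growth bound for $t=s$. Put $d_t=\|D_t^{1/2}\hat p_t\|$.

Since $A_t-R_tI\succeq-R_tI$ and $z_t\perp\hat p_{t+1}$,
\[
\tilde p_t^\top(A_t-R_tI)\tilde p_t\ge2R_t\ip{z_t}{z_t+e_t}-R_t\|z_t+e_t\|^2=R_t(\|z_t\|^2-\|e_t\|^2).
\]
Divide by $\|\tilde p_t\|^2$ and use $A_{t-1}=A_t+D_t$ to get
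\begin{equation}\label{e:ray}
R_{t-1}-R_t\ge d_t^2+\tfrac\beta4\|z_t\|^2-\tfrac4\beta\|e_t\|^2 .
\end{equation}

It remains to show that the gains pay for the losses. Applying $D_t^{1/2}$ to the decomposition of $\tilde p_t$ gives $\beta b_t\le2d_t+\|z_t\|+\|e_t\|$. Let $|\cdot|$ denote the $\ell_2$ norm of a sequence over $s\le t\le\ell$. Young's convolution inequality applied to \eqref{e:err} gives
\[
|e|\le2\nu|b|\le\tfrac\beta{50}(2|d|+|z|+|e|).
\]
So $|e|\le\frac\beta{49}(2|d|+|z|)$, and $|e|^2\le\frac{\beta^2}{16}(|d|^2+|z|^2)$. Summing \eqref{e:ray} over $s\le t\le\ell$ yields $R_{s-1}\ge R_\ell\ge\beta$. \qed

\section{Proof of Lemma~\ref{l:smooth}}\label{a:smooth}
The process $g(\cdot)$ is stationary. Write $\Delta_h\Phi(x)=\Phi(g(x+h))-2\Phi(g(x))+\Phi(g(x-h))$.

(a) Let $\Psi=(\phi(\Phi_e))_e$. Let $P_h(x)$ and $Q_h(x)$ be the coordinate-wise positive and negative parts of $\Delta_h\Psi(x)$. Their $L^2$ norms do not depend on $x$. By convexity,
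\[
\Delta_h\Psi_e(0)\ge2\phi\Big(\frac{\Phi_e(g(h))+\Phi_e(g(-h))}2\Big)-2\phi(\Phi_e(g(0)))\ge-\Lambda\|\Delta_h\Phi_e(0)\| .
\]
Hence $\|Q_h\|_{L^2}\le\Lambda[\Phi]h^{5/4}$.

The identity $\Delta_{2h}\Psi(0)=\Delta_h\Psi(h)+2\Delta_h\Psi(0)+\Delta_h\Psi(-h)$ implies, coordinate-wise,
\[
0\le P_h(h)+2P_h(0)+P_h(-h)\le P_{2h}(0)+Q_h(h)+2Q_h(0)+Q_h(-h).
\]
The three terms in the middle are nonnegative, so their sum has squared $L^2$ norm at least $(1+4+1)\|P_h\|_{L^2}^2$. Therefore
\[
\sqrt6\,\|P_h\|_{L^2}\le\|P_{2h}\|_{L^2}+4\Lambda[\Phi]h^{5/4}.
\]
Iterate over $h,2h,4h,\dots$. The remainder vanishes because $\|P_{2^jh}\|_{L^2}\le4\|\Psi(g)\|_{L^2}<\infty$. Since $2^{5/4}<\sqrt6$,
\[
\|P_h\|_{L^2}\le\frac{4\Lambda[\Phi]h^{5/4}}{\sqrt6-2^{5/4}}\le57\Lambda[\Phi]h^{5/4}.
\]
Adding the bound on $Q_h$ proves (a).

(b) Let $U(h)=(\Phi(g(h))-\Phi(g(0)))/h$. Then $\|U(h)\|_{L^2}\le2B/h$ and $U(2h)-U(h)=\Delta_h\Phi(h)/(2h)$. For every $j$, it follows that
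\[
\|U(2^{-j}h)\|_{L^2}\le\frac{2B}h+\frac{B\Xi h^{1/4}}2\sum_{i\ge1}2^{-i/4}\le\frac{2B}h+3B\Xi h^{1/4}.
\]
The right side equals $5B\Xi^{4/5}$ at $h=\Xi^{-4/5}$. By Rademacher's theorem, $U(2^{-j}h)\to\nabla\Phi(g)g'$ almost surely. Fatou's lemma and $\E\|\nabla\Phi(g)g'\|^2=\E\|\nabla\Phi(g)\|_F^2$ finish the proof. \qed

\section{Proof of Theorem~\ref{t:stage}}\label{a:stage}
Let $Y$ have rows $y_e^\top/\sqrt{WN}$ for $e\in E$. Then $\|Y\|\le1$ and $a_t=\gamma^{-1}YY^\top\psi_{t-1}$. Note that $0\le r_{e,t}\le r_{e,t-1}\le1$, and that $e\in E_t$ if and only if $|a_{e,t}|<r_{e,t-1}$.

\emph{Part (a), upper bound on the derivative.} With $a=a_{e,t}$ and $r=r_{e,t-1}$, the updates can be written as
\[
\psi_{e,t}=\tfrac12|a+r|-\tfrac12|a-r|,\qquad r_{e,t}=2\max\{|a|,r\}-\max_{|c|\le1}\{2ca+(1-c^2)r\}.
\]
All four terms are convex and $2$-Lipschitz in $(a,r)\in\R^2$. In particular, $(\psi_t,r_t)$ is a Lipschitz function of $g$. By Lemma~\ref{l:smooth}(a),
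\[
[(\psi_t,r_t)]\le480\,[(a_t,r_{t-1})]\le(500/\gamma)\,[(\psi_{t-1},r_{t-1})].
\]
Also $[(\psi_0,r_0)]\le\sqrt N$, because $2(1-\cos h)\le2h^{5/4}$. Since $\|\psi_\ell\|\le\sqrt N$, Lemma~\ref{l:smooth}(b) gives
\begin{equation}\label{e:up}
\E\|\nabla\psi_\ell\|_F^2\le25N(500/\gamma)^{8\ell/5}.
\end{equation}

\emph{Part (a), lower bound on the derivative.} The \emph{pattern} of $g$ records, for each edge, whether and when it leaves $E_t$, and the sign of $a_{e,t}$ at that time. For a fixed pattern, the updates are:
\begin{itemize}
\item before the edge leaves, $\psi_{e,t}=a_{e,t}$ and $r_{e,t}=r_{e,t-1}-a_{e,t}^2/r_{e,t-1}$;
\item when it leaves, $\psi_{e,t}=\pm r_{e,t-1}$;
\item afterwards, $\psi_{e,t}=0$.
\end{itemize}
These formulas define a smooth map near each $g$ with that pattern. Two locally Lipschitz maps have equal derivatives almost everywhere on the set where they agree. There are finitely many patterns, so for almost every $g$ we may differentiate these formulas.

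Use a dot for the derivative along a direction $\dot g$. Before an edge leaves, both partial derivatives of $r-a^2/r$ have absolute value at most $2$. Hence
\[
\dot\psi_t=\Pi_t\dot a_t+\sum_{s<t}C_{ts}\dot a_s .
\]
Here $\Pi_t$ is the coordinate projection onto $E_t$. The matrix $C_{ts}$ is diagonal and supported on $E_{t-1}\setminus E_t$, with entries at most $2^{t-s}$ in absolute value.

The vectors $\xi_t=\gamma^{t-1}Y^\top\dot\psi_{t-1}$ therefore solve \eqref{e:lin} with
\[
A_t=Y^\top\Pi_tY=A(E_t)/W,\qquad F_{ts}=\gamma^{t-s}Y^\top C_{ts}Y .
\]
Moreover $\|F_{ts}p\|\le(2\gamma)^{t-s}\|(\Pi_{t-1}-\Pi_t)Yp\|=(2\gamma)^{t-s}\|D_t^{1/2}p\|$, and $2\gamma\le\beta^3/200$.

Suppose $\|A_\ell\|>\beta$. For every $\dot g$, Lemma~\ref{l:grow} gives
$\gamma^\ell\ip{Yp_{\ell+1}}{\dot\psi_\ell}=\frac{\sqrt\delta}2\ip{Yp_1}{\dot g}$.
Taking $\dot g$ parallel to $Yp_1$ shows that
\begin{equation}\label{e:low}
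\|\nabla\psi_\ell\|_F^2\ge\frac{\delta\beta}4\Big(\frac\beta{2\gamma}\Big)^{2\ell}.
\end{equation}
By \eqref{e:up}, \eqref{e:low} and Markov's inequality,
\[
\Pr(\|A_\ell\|>\beta)\le\frac{100N}{\delta\beta}\Big(\frac{2\cdot500^{4/5}\gamma^{1/5}}\beta\Big)^{2\ell}\le\frac{100N}{\delta\beta}(300\beta^2)^{2\ell}\le\frac{100N}\delta\beta^\ell .
\]

\emph{Part (b).} Every edge satisfies $\sum_{t\ge1}\psi_{e,t}^2=\sum_{t\ge1}r_{e,t-1}(r_{e,t-1}-r_{e,t})\le1$ and $|\psi_{e,t}|\le|a_{e,t}|$. Put $Q=\sum_{t=1}^\ell\sum_{e\in E'}a_{e,t}^2$. The bound on $A(E')$ gives
\[
Q\le\alpha\sum_{t=0}^{\ell-1}\|\psi_t\|^2\le\alpha(\delta N+Q+2\delta N),
\]
so $Q\le6\alpha\delta N$. If an edge is removed, let $t$ be the first time that $r_{e,t}<1/2$. Then $1/2<1-r_{e,t}\le2\sum_{s\le t}a_{e,s}^2$. Thus each removed edge of $E'$ contributes more than $1/4$ to $Q$, and there are at most $4Q$ of them. \qed

\section{Proof of Theorem~\ref{t:main}}\label{a:main}
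\emph{Cost.} Every stage has $\Theta>H^{1/3}>\Theta_*$, so $\beta\le1/300$. It makes $O(M/\log\Theta)$ passes. The inner loop multiplies $\log\Theta$ by $59/60$, so it costs $O(M/\log H)$ passes in total. The outer loop multiplies $\log H$ by $2/3$, so it costs $O(M/\log\Theta_*)=O(m)$. Line~3 and the distances to the origin add $m+2$ passes. Each pass takes $O(nd+N)$ operations.

\emph{Random events.} We assume the following from now on.
\begin{enumerate}
\item Some client drawn in line~3 is good. This fails with probability at most $2^{-m-1}$.
\item Every client owns at least $(1/2+\eta/4)q$ edges $(i,j)$ with $j\in\G$. Since $1-\delta=1/2+\eta/2$, Hoeffding's inequality bounds the failure probability by $ne^{-q\eta^2/8}\le ne^{-M}$.
\item Every stage has $\|\psi_0\|^2\le\delta N$ and achieves the conclusion of Theorem~\ref{t:stage}(a).
\end{enumerate}
For the third event, the edges in line~6 have $\|y_e\|^2\le32n\hat\lambda$. So the hypothesis $A(E)\preceq(\Theta\hat\lambda/\eta)I$ holds initially, and each successful stage preserves it. Given earlier successes, a stage fails with probability at most $e^{-N/2}+100nNe^{-M}$, by a chi-squared tail bound and Theorem~\ref{t:stage}(a). There are $O(\log^2n)$ stages, and $8M\le N\le9Mn^3$ because $\eta\ge1/n$. For large $C_0$, the total failure probability of the three events is at most $2^{-m}$.

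\emph{An error bound.} Fix a unit vector $u$ and put $z_i=\ip u{x_i-\bar x}$. Then $\sum_\G z_i=0$ and $\sum_\G z_i^2\le n\lambda$. Suppose a set $\K$ and a number $W\ge0$ satisfy, for every $u$,
\begin{equation}\label{e:cert}
|\K|\ge n-3f/2,\qquad\sum_{i\in\K}z_i^2\le8n(W+\lambda)/\eta .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\Big|\sum_\K z_i\Big|\le\Big|\sum_{\K\setminus\G}z_i\Big|+\Big|\sum_{\G\setminus\K}z_i\Big|\le\sqrt{8fn(W+\lambda)/\eta}+\sqrt{3fn\lambda/2}.
\]
As $|\K|\ge n/4$, the mean of $\K$ has squared error at most $270\delta(W+\lambda)/\eta$.

We show that the outer loop maintains the invariant
\begin{equation}\label{e:inv}
\lambda_-\le\lambda,\qquad\text{and \eqref{e:cert} holds with }W=H\lambda_-/\eta .
\end{equation}
At termination $H\lambda_-\le\Theta_*^3\lambda$, so this gives $\kappa\le270\delta(\Theta_*^3+1)/\eta^2$, as claimed.

\emph{Initialization.} Good inputs satisfy $\|x_i-x_j\|^2\le2n\lambda$, as is seen by taking $u$ along their difference. By event~1, $\rho^2\le2n\lambda$, so $\lambda_-\le\lambda$. The initial $\K$ contains at least $\eta n$ good clients, and one of them has $z_j^2\le\lambda/\eta$. Hence $z_i^2\le8\rho^2+2\lambda/\eta$ on $\K$. Since $\rho^2=H\lambda_-$, this proves \eqref{e:inv}.

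\emph{Accepted guesses.} After the inner loop, $A(E)\preceq WI$ with $W=H^{1/3}\hat\lambda/\eta=H^{2/3}\lambda_-/\eta$. By event~2, each $i\in\K'$ owns at least $\eta q/4$ edges $(i,j)\in E$ with $j\in\G$. Each client is the second endpoint of exactly $q$ edges. Thus
\[
\frac{\eta q}4\sum_{i\in\K'}z_i^2\le\sum_{e=(i,j)\in E,\ j\in\G}\big(2\ip u{y_e}^2+2z_j^2\big)\le2nq(W+\lambda).
\]
If $\K'$ is accepted in line~11, it therefore satisfies \eqref{e:cert}, and \eqref{e:inv} holds for the new $H$.

\emph{Rejected guesses.} A rejection leaves $\K$ and $H\lambda_-$ unchanged. It suffices to show that a guess with $\hat\lambda\ge\lambda$ is accepted.

Call an edge good if both endpoints lie in $\G$. At most $2\delta N$ edges are not good. The good edges have $A(\cdot)\preceq4\lambda I$, since $\ip u{y_e}^2\le2z_i^2+2z_j^2$. Some good input is within $\rho\le(2n\hat\lambda)^{1/2}$ of $x_*$, so all good edges enter $E$ in line~6.

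In each stage, $\gamma^2W=\Theta^{1/2}\hat\lambda/\eta$. Theorem~\ref{t:stage}(b) therefore applies to the current good edges with $\alpha=4\eta\Theta^{-1/2}$. Successive values of $\Theta$ differ by a factor of at least $300$. Hence the inner loop removes at most $192\eta\delta N\Theta_*^{-1/2}\le\eta\delta N/8$ good edges.

By event~2, a good client outside $\K'$ has lost more than $\eta q/4$ of its good edges. There are at most $f/2$ such clients, so $|\K'|\ge n-3f/2$ and the guess is accepted. \qed

\section{Proof of Theorem~\ref{t:fl}}\label{a:fl}
Let $\Omega$ be the event that all $T$ calls of CT succeed. Its probability is at least $1-T2^{-m}\ge1-\epsilon$, and $n^{1/m}\le2$. Write $v^t$ for the aggregate, $\nabla_t=\nabla\F_\G(w^{t-1})$ and $\zeta_i^t=x_i^t-\nabla\F_i(w^{t-1})$. Smoothness gives
\[
\F_\G(w^t)\le\F_\G(w^{t-1})-\frac{\|\nabla_t\|^2}{2L}+\frac{\|v^t-\nabla_t\|^2}{2L}.
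\]
In round $t$ we have $\lambda\le2G^2+\frac2{|\G|}\sum_{i\in\G}\|\zeta_i^t\|^2$. So, on $\Omega$,
\[
\|v^t-\nabla_t\|^2\le4\kappa G^2+\frac{4\kappa}{|\G|}\sum_{i\in\G}\|\zeta_i^t\|^2+2\Big\|\frac1{|\G|}\sum_{i\in\G}\zeta_i^t\Big\|^2 .
\]
Sum over $t$, multiply by $1_\Omega$, and take expectations using Assumption~\ref{as:3}. \qed

\end{document}
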